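# Exact Nonlinear Disentanglement with a Misspecified Temporal Sparse Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Klindt et al. (2021) proved that a sparse temporal prior identifies nonlinearly mixed factors up to permutations and sign flips, provided that the prior is correct and the model reproduces the data exactly. We show that disentanglement needs neither condition. For stationary factors whose steps are Gaussian scale mixtures with a common, unknown law, we determine all global optima of the misspecified likelihood over all measurable and stochastic encoders. For every prior shape $1\le\alpha<2$ and every rate, they are the true factors up to a permutation, sign flips and one increasing function, which can be removed without labels. The result is exact at every step size, allows dependent transitions, and fails for every other $\alpha$. It extends to the weighted SlowVAE objective with input-independent posterior variances. For the original, non-stationary model we remove the smoothness and known-parameter assumptions, and show that a misspecified Laplace prior disentangles in the limit of small steps but never exactly.

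## 1 Introduction

Disentanglement aims to recover the factors that generated an observation. Independent samples do not determine these factors when the generator is nonlinear (Hyvärinen and Pajunen, 1999), but consecutive video frames can. Klindt et al. (2021) model the first frame by Gaussian factors and the transition by generalized Laplace steps of shape $\alpha^*<2$. Their Theorem 1 considers a learned model with the true shape and rate that matches the distribution of image pairs. If both generators are injective and almost everywhere differentiable, then $g=g^*\circ\sigma$ for a signed permutation $\sigma$.

Their method is used outside these hypotheses. They measure shapes near $0.5$ but train with $\alpha=1$, use one rate for all datasets, and observe dependent transitions. Moreover, their prior gives the two frames different distributions, so no injective generator can match *any* stationary video. They leave the consequences of misspecification as an open problem.

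When a match is impossible, we must ask what the best fit looks like. The usual proof, which equates two densities, then has no equation to start from. We replace it by a sharp inequality and study the case of equality.

We make three contributions. Our main result, Theorem 1, characterizes the global optima of the misspecified likelihood for a nonparametric family of stationary sources, and Proposition 1 shows that its range of shapes is optimal. Theorem 2 treats the variational objective and gives an explicit condition that excludes posterior collapse. Theorem 3 returns to the original model. It contains the theorem of Klindt et al., as an almost-everywhere statement, and shows why exact recovery under misspecification requires a change of ground truth.

## 2 Related Work – Identifiability and Misspecification

Zimmermann et al. (2021) and Matthes et al. (2023) extended identifiability from generalized Laplace transitions to contrastive learning. The latter allow every shape other than $2$, general marginals and some dependence, for differentiable generators. In both works the learner's distance must agree with the true one. Nonparametric results (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Yao et al., 2022) do not fix the transition law. They use smooth densities and a model rich enough to represent the truth, so they do not describe the optimum under a wrong prior. Buchholz and Schölkopf (2024) and Li et al. (2026) study misspecification of the mixing or noise structure. In linear ICA, tolerance to wrong source densities is classical (Cardoso, 1998).

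Closest in method is Klindt, LeCun and Balestriero (2026), which is related to the spectral theory of slow feature analysis (Sprekeler et al., 2014). They use Hermite expansions to show that a squared alignment loss with a Gaussian constraint recovers Ornstein–Uhlenbeck factors up to a rotation. Later work removes the rotation by assuming structure in the generator's Jacobian (Zheng et al., 2026) or distinct autocorrelations (arXiv:2612.24874). Our factors have identical laws, our generator is an arbitrary injection, and the distribution of the code is unconstrained.

We borrow the Hermite expansion from this line of work, but apply it to $e^{i\omega f}$ instead of the latent $f$ itself. We combine it with the noise stability theorem of Borell (1985), whose equality case is due to Mossel and Neeman (2015). Passing from sets to functions through level sets is a standard rearrangement technique. We also use the displacement convexity of entropy (McCann, 1997) and, for small steps, the compactness method of Bourgain, Brezis and Mironescu (2001).

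## 3 Theory

### 3.1 Generative Model

A prime denotes the second frame of a pair. The learner uses the prior of Klindt et al. (2021) on $\mathbb R^m\times\mathbb R^m$,

$$p_{\alpha,\lambda}(y,y')\propto\exp\big(-\tfrac12|y|^2-\lambda\|y'-y\|_\alpha^\alpha\big).\tag{1}$$

The data are $X=g^*(Z)$ and $X'=g^*(Z')$, where $g^*$ is any Borel injection of $\mathbb R^D$ into a Euclidean space. The factors follow the stationary model

$$Z'_j=R_jZ_j+\sqrt{1-R_j^2}\,N_j,\qquad j=1,\dots,D.\tag{2}$$

Here $Z,N\sim\mathcal N(0,I)$ and the random vector $R\in[0,1]^D$ are independent. For some $2\le d\le D$ we consider the following assumptions.

- **(A1)** The *slow* factors share a transition law: $R_1,\dots,R_d$ are identically distributed. Any other factors are *fast*: $\mathbb ER_j^n<\mathbb ER_1^n$ for all $j>d$ and $n\ge1$.
- **(A2)** $P(R_i\ne R_j)>0$ for $i<j\le d$.
- **(A3)** $P(0<R_1<1)>0$.

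The law of $R$ is otherwise arbitrary and unknown. Given $R$, the step $Z'_j-Z_j$ is Gaussian with variance $2(1-R_j)$, so it has positive excess kurtosis whenever $R_j$ is not constant. The family includes the following cases.

*Generalized Laplace steps.* A step of shape $\alpha^*<2$ can be written as $\sqrt V N_1$ with a nonconstant $V$ independent of $N_1$ (West, 1987). It is thus a Brownian motion run for a random time. Running the stationary Ornstein–Uhlenbeck process for the same time gives (2) with $R_j=e^{-V_j/2}$.

*Dependent transitions.* The $R_j$ may be dependent, so large changes may tend to occur together.

*Resampled factors.* With $R\in\{0,1\}^D$, a random subset of factors is redrawn, as in Locatello et al. (2020). Here (A3) fails.

*Other marginals and noise.* Increasing reparametrizations of the factors can be absorbed into $g^*$. A factor with $R_j=0$ is per-frame noise.

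An *encoder* is any Markov kernel from images to $\mathbb R^m$, applied independently to each frame. Since $g^*$ has a Borel inverse on its range, encoders correspond to Borel maps $h$ with codes $Y=h(Z,W)$ and $Y'=h(Z',W')$, where $W,W'$ are independent standard normal variables. The loss is

$$L(h)=\tfrac12\mathbb E|Y|^2+\lambda\,\mathbb E\|Y'-Y\|_\alpha^\alpha-H(Y)-H(Y').\tag{3}$$

Here $H$ is differential entropy, equal to $-\infty$ if there is no density. We set $L=\infty$ if either expectation is infinite.

For a flow, $H(Y)=H(Z)+\mathbb E\log|\det\nabla h(Z)|$, so $L$ is the negative log-likelihood up to a constant. More generally, let $Y=g^{-1}(X)$ for an injective generator $g$. If $I(Z;Z')<\infty$, the Kullback–Leibler divergence from the data to the model equals $L+I(Z;Z')$ plus the log-normalizer of (1).

### 3.2 Identifiability Proof

**Theorem 1.** *Assume (A1) and (A2). Let $1\le\alpha<2$, $\lambda>0$ and $1\le m\le d$. Then $L$ attains its minimum over all encoders. There is an odd, strictly increasing function $\varphi$, depending only on $\alpha$, $\lambda$ and the law of $R_1$, with the following properties.*

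*(i) Every minimizer is deterministic. Its coordinates are independent, each is distributed as $\varphi(Z_1)$, and each is a function of a single slow factor.*

*(ii) Under (A3), the minimizers are exactly the encoders with*

$$Y_i=\pm\varphi(Z_{\pi(i)})\quad\text{almost surely},$$

*for fixed signs and an injection $\pi:\{1,\dots,m\}\to\{1,\dots,d\}$.*

*In particular, under (A3) and with $m=d=D$, an injective Borel generator $g$ is optimal if and only if $g\circ\varphi=g^*\circ\sigma$ almost everywhere for a signed permutation $\sigma$, where $\varphi$ acts on each coordinate.*

The function $\varphi$ can be read off the learned code. If $F$ is the distribution function of $Y_i$ and $\Phi$ that of a standard normal, then $\Phi^{-1}(F(Y_i))=\pm Z_{\pi(i)}$. Even without this step, the mean Spearman correlation used by Klindt et al. equals one. Part (i) covers a continuous version of their UNI data, on which they found the success of their method surprising.

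Appendices A.1 and A.2 contain the proof. Subadditivity of entropy reduces the problem to one latent $f$. Once the distribution of $f$ is fixed, only the transition penalty can vary, and we lower it twice. First we replace $R$ by $(R_1,\dots,R_1)$. This strictly lowers the penalty unless $f$ depends on one slow factor. The dynamics are now isotropic, and Borell's theorem shows that the best level sets are half-spaces.

**Intuition.** A latent that mixes two factors moves whenever either of them moves, so its motion is spread over many moderate steps. A pure latent concentrates its motion in fewer, larger steps. Since $|t|^\alpha$ is concave in $t^2$, the penalty prefers the pure latent whatever the true shape is. Since it is convex in $t$, it does not reward cutting the latent space into pieces. These two requirements give $\alpha<2$ and $\alpha\ge1$, and both are needed.

**Proposition 1.** *(a) Let $1\le\alpha<2$. If (A1) holds and (A2) fails, some minimizer mixes two factors.*

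*(b) For every positive $\alpha\notin[1,2)$, Theorem 1(i) fails with $m=1$ for some $\lambda$ and some model satisfying (A1) and (A2). For $\alpha\neq2$, no function of a single factor is a minimizer in this example.*

### 3.3 Slow Variational Autoencoder

SlowVAE multiplies the transition term of the evidence lower bound by a weight, which we call $\beta$. It maximizes the expectation of

$$\log r(X|Y)+\log r(X'|Y')-D_{KL}\big(q(\cdot|X)\,\|\,\mathcal N(0,I)\big)-\beta D_{KL}\big(q(\cdot|X')\,\|\,p_{\alpha,\lambda}(\cdot|Y)\big).\tag{4}$$

We let the decoder $r$ range over all conditional densities with respect to the law of $X$. For $\beta=1$, optimizing it turns (4) into $-L$ plus a constant (Appendix A.4). For $\beta>1$ we take posteriors $q(\cdot|x)=\mathcal N(\mu(x),\operatorname{diag}(\tau_i^2))$. The mean $\mu$ is any square-integrable function, and the $\tau_i>0$ are learned constants. Write $c_\alpha=\mathbb E|N_1|^\alpha$.

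**Theorem 2.** *Assume (A1)–(A3), and let $1\le\alpha<2$, $\lambda>0$, $\beta>1$ and $m\le d$. Then (4) has a maximizer. At every maximizer, each $\mu_i(X)$ is either constant or a monotone function of a single slow factor, and different nonconstant latents use different factors. No latent is constant if*

$$(\beta+1-\tau_0^2)\,\mathbb E(1-R_1)<2-\tau_0^2,\tag{5}$$

*where $\tau_0>0$ solves $\tau_0^2+\alpha\beta\lambda c_\alpha(2\tau_0^2)^{\alpha/2}=\beta+1$.*

Klindt et al. use $\alpha=1$, $\lambda=6$ and $\beta=10$. Then $\tau_0\approx0.162$, and (5) holds whenever the lag-one correlation $\mathbb ER_1$ is at least $0.83$. This one setting therefore disentangles every such source.

### 3.4 An Approximate Theory for the Non-Stationary Model

Now let the ground truth be $p_{\alpha^*,\lambda^*}$ itself, with $0<\alpha^*<2$ and $m=d=D\ge2$. Thus $Z'=Z+s\xi$, where $s=(\lambda^*)^{-1/\alpha^*}$ and $\xi$ has density proportional to $\exp(-\|\xi\|_{\alpha^*}^{\alpha^*})$. The generator $g^*$ is still any Borel injection, and encoders are deterministic.

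**Theorem 3.** *(a) If a Borel injection $g$ with any prior $p_{\alpha,\lambda}$ matches the law of image pairs, then $(\alpha,\lambda)=(\alpha^*,\lambda^*)$ and $g=g^*\circ\sigma$ almost everywhere for a signed permutation $\sigma$.*

*(b) Let $\alpha=1$ and $(\alpha^*,\lambda^*)\ne(1,\lambda)$. No map $h_i(z)=\varphi_i(z_{\pi(i)})$, with $\pi$ a permutation and each $\varphi_i$ strictly monotone, minimizes $L$, even among injective maps.*

*(c) Fix $\alpha^*$ and $1\le\alpha<2$, and let $s_n\to0$. Suppose that $\inf\lambda_n>0$ and that $\kappa_n=\lambda_ns_n^\alpha\,\mathbb E|\xi_1|^\alpha$ is bounded. Let $a_n>0$ solve $a^2+\alpha\kappa_na^\alpha=2$. If the corresponding losses satisfy $L_n(h_n)\le L_n(a_n\,\mathrm{id})+o(\kappa_n)$, then*

$$\min_\sigma\mathbb E|h_n(Z)-a_n\sigma Z|^2\to0 .$$

For differentiable generators and known parameters, (a) is the theorem of Klindt et al.; see also Matthes et al. (2023). The proof of (b) shows that an encoder profits from using one factor to guess which frame it sees. Stationarity removes this incentive. Part (c) applies to minimizers for any fixed prior with $1\le\alpha<2$, and also when the scale of the prior is wrong by any fixed factor.

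## 4 Conclusion

For the stationary sources (2), a sparse prior need not describe the data in order to disentangle them exactly. The shapes that always suffice are precisely $1\le\alpha<2$, which supports the Laplace prior even when the true transitions are sparser.

Our results concern global optima of population objectives. They do not cover slow factors with different transition laws, more latents than slow factors, or input-dependent posterior variances when $\beta>1$. Theorem 3(c) gives no rate of convergence.

# Appendix

## A Formal Methods

| Symbol | Meaning |
|---|---|
| $\gamma$ | Standard Gaussian measure, or its density |
| $G$ | A standard normal variable independent of everything else |
| $\mathrm{He}_k$ | Orthonormal Hermite polynomial with multi-index $k$ |
| $\hat f_\omega(k)$ | $\mathbb E[e^{i\omega f(Z)}\mathrm{He}_k(Z)]$ |
| $f^\sharp$ | Nondecreasing function on $\mathbb R$ with $f^\sharp(Z_1)$ distributed as $f(Z)$ |

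We use the following known results.

**Noise stability** (Borell, 1985; Mossel and Neeman, 2015). Let $U,U'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0<\rho<1$. Among sets $A,B$ with prescribed Gaussian measures in $(0,1)$, the probability $P(U\in A,U'\in B)$ is maximized by half-spaces with the same inner normal. Up to null sets, these are the only maximizers.

**Gaussian isoperimetry** (with the equality case; Carlen and Kerce, 2001; Cianchi et al., 2011). A set $A$ of locally finite perimeter has $\gamma$-weighted perimeter at least $\mathcal I(\gamma(A))$, where $\mathcal I=\Phi'\circ\Phi^{-1}$. If $0<\gamma(A)<1$, equality holds only for half-spaces, up to null sets.

**Entropy.** Entropy is subadditive, and when it is finite, equality means independence. Gaussians uniquely maximize it for a given second moment. On $\mathbb R^d$, $H(V)\le\frac dp\log(C_{d,p}\mathbb E|V|^p)$ for $p>0$. Finally, $H$ is upper semicontinuous under weak convergence with bounded second moments. Indeed, first moments then converge, and relative entropy to a Laplace law is lower semicontinuous.

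### A.1 A Rearrangement Inequality

For $0<\alpha<2$ and $\tau\ge0$, put

$$\psi(t)=\mathbb E|t+\sqrt2\tau G|^\alpha-\mathbb E|\sqrt2\tau G|^\alpha .$$

The identity $|t|^\alpha=C_\alpha\int(1-\cos\omega t)|\omega|^{-1-\alpha}d\omega$ gives

$$\psi(t)=\int_{\mathbb R}(1-\cos\omega t)\,w(\omega)\,d\omega,\qquad w(\omega)=C_\alpha|\omega|^{-1-\alpha}e^{-\tau^2\omega^2}>0.\tag{6}$$

Thus $0<\psi(t)\le|t|^\alpha$ for $t\ne0$. If $\alpha\ge1$, the even function $\psi$ is convex, so

$$\psi(t)=\int_{[0,\infty)}(|t|-r)_+\,\nu(dr)\tag{7}$$

for a positive measure $\nu$. Positivity of $\psi$ implies $\nu([0,r))>0$ for all $r>0$.

**Lemma 1.** *Let $f$ be a real Borel function. Suppose that $\hat f_\omega(k)=0$ for almost every $\omega$ whenever $k$ has at least two nonzero entries. Then $f$ is almost everywhere a function of one coordinate.*

*Proof.* Fix such a $k$. The finite signed measure $B\mapsto\mathbb E[1_B(f(Z))\mathrm{He}_k(Z)]$ has the continuous Fourier transform $\hat f_\omega(k)$, so it vanishes. Hence, for every Borel set $B$, the Hermite expansion of $1_B(f)$ has the form $\sum_ju_j(z_j)$.

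A sum of independent variables, two of which are nonconstant, has at least three points in its support. So $1_B(f)$ depends on at most one coordinate. If $1_B(f)$ and $1_C(f)$ were nonconstant functions of different coordinates, their product $1_{B\cap C}(f)$ would depend on both. One coordinate therefore serves for all $B$. Taking half-lines with rational endpoints proves the claim. $\square$

**Lemma 2.** *Assume (A1) and $1\le\alpha<2$. For $f\in L^2(\gamma)$ let $\mathcal E(f)=\mathbb E\psi(f(Z')-f(Z))$, and regard $f^\sharp$ as a function of $z_1$. Then*

$$\mathcal E(f)\ge\mathcal E(f^\sharp).$$

*Under (A2), equality implies that $f$ is a function of one coordinate $z_j$ with $j\le d$. Under (A2) and (A3), it implies $f(z)=f^\sharp(\pm z_j)$ almost everywhere.*

*Proof.* Define $Z^\circ$ and $\mathcal E^\circ$ like $Z'$ and $\mathcal E$, with $R$ replaced by $(R_1,\dots,R_1)$. All these energies are finite, and $\mathcal E^\circ(f^\sharp)=\mathcal E(f^\sharp)$.

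We first show that $\mathcal E(f)\ge\mathcal E^\circ(f)$. For a multi-index $k$ of total degree $n\ge1$, the weighted inequality of arithmetic and geometric means gives

$$R^k:=\prod_jR_j^{k_j}\le\sum_j\frac{k_j}{n}R_j^n,$$

with equality only if the $R_j$ with $k_j>0$ coincide. By (A1),

$$\delta_k:=\mathbb ER_1^n-\mathbb ER^k\ge0 .$$

This is strict if $k$ involves a fast factor. Under (A2), it is also strict if $k$ involves two slow factors.

Mehler's formula, applied given $R$, yields $\mathbb E[\mathrm{He}_k(Z)\mathrm{He}_l(Z')]=1_{k=l}\,\mathbb ER^k$. Expanding $e^{i\omega f}$ gives

$$\mathbb E\cos\big(\omega(f(Z')-f(Z))\big)=\sum_k|\hat f_\omega(k)|^2\,\mathbb ER^k .$$

The same formula holds for $Z^\circ$, with $\mathbb ER_1^n$ in place of $\mathbb ER^k$. By (6),

$$\mathcal E(f)-\mathcal E^\circ(f)=\int\sum_{k\ne0}\delta_k|\hat f_\omega(k)|^2\,w(\omega)\,d\omega\ge0.\tag{8}$$

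Next we show that $\mathcal E^\circ(f)\ge\mathcal E^\circ(f^\sharp)$. Let $A_t=\{f>t\}$. We have $(a-b-r)_+=\int1\{a>t+r,\ b\le t\}\,dt$, and $(Z,Z^\circ)$ is exchangeable. Thus (7) gives

$$\mathcal E^\circ(f)=2\,\mathbb E\iint\Big[\gamma(A_{t+r})-P(Z\in A_{t+r},\,Z^\circ\in A_t\mid R_1)\Big]\,dt\,\nu(dr).\tag{9}$$

Passing to $f^\sharp$ replaces the sets $A_t$ by half-spaces with the same measures and a common inner normal. If $0<R_1<1$ and both measures lie in $(0,1)$, the noise stability theorem shows that the integrand does not increase. In all other cases it is unchanged. This proves the inequality.

Now suppose that equality and (A2) hold. Then (8) vanishes, so by Lemma 1, $f$ depends on one coordinate. If that coordinate is fast, (8) also gives $\hat f_\omega(k)=0$ for all $k\ne0$ and almost all $\omega$, so $f$ is constant. In either case $f$ is a function of some $z_j$ with $j\le d$.

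Finally, assume (A3). The integrands in (9) for $f$ and $f^\sharp$ agree almost everywhere. If $0<\gamma(A_t)<1$, then $0<\gamma(A_{t+r})<1$ for all small $r\ge0$, and these $r$ have positive $\nu$-measure. For almost every such $t$, the equality case of noise stability therefore makes $A_t$ a half-space. Its normal is along the $j$th axis. Since the sets are nested, they all have the same orientation. Hence $f=f^\sharp(\pm z_j)$. $\square$

The encoder noise $W$ is one more factor with $R_j=0$. Under (A2) we have $\mathbb ER_1^n>0$, so this factor is fast and Lemma 2 applies to functions $f(Z,W)$. The inequality alone needs only $\delta_k\ge0$, so it applies to such functions even without (A2).

### A.2 Proof of Identifiability

Define the loss of one latent by

$$\begin{aligned}\ell(f,\tau)={}&\tfrac12(\mathbb Ef^2+\tau^2)+\beta\lambda\,\mathbb E|f(Z')-f(Z)+\sqrt2\tau G|^\alpha\\&-2H(f(Z)+\tau G)-(\beta-1)\log\tau.\end{aligned}\tag{10}$$

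For Theorem 1 we fix $\beta=1$ and $\tau=0$, and omit the last term. For Theorem 2 we have $\beta>1$ and also minimize over $\tau>0$. Only the second term depends on more than $\tau$ and the distribution of $f$. Therefore

$$\ell(f,\tau)-\ell(f^\sharp,\tau)=\beta\lambda\big(\mathcal E(f)-\mathcal E(f^\sharp)\big)\ge0.\tag{11}$$

**Lemma 3.** *In both cases, $\ell$ attains a finite minimum $\ell_{\min}$ at a nondecreasing function of $z_1$. In the first case this function $\varphi$ is unique almost everywhere, odd and strictly increasing.*

*Proof.* Nonconstant linear functions have finite loss. With $v=\mathbb Ef^2+\tau^2\geq\tau^2$, the Gaussian entropy bound gives

$$\ell\ge v/2-\log(2\pi ev)-(\beta-1)\log\tau .$$

So $\ell$ is bounded below. Along a minimizing sequence $v$ is bounded, and if $\beta>1$, then $\tau$ stays away from zero.

By (11) we may take the functions in the sequence to be nondecreasing. Being bounded in $L^2(\gamma)$, they are then locally uniformly bounded. Helly's theorem gives a subsequence along which they converge almost everywhere and $\tau$ converges. By Fatou's lemma and upper semicontinuity of entropy, the limit is a minimizer.

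For nondecreasing $\varphi\in L^2(\gamma)$ with almost-everywhere derivative $\dot\varphi$, the monotone change of variables formula gives

$$H(\varphi(Z_1))=H(Z_1)+\mathbb E\log\dot\varphi(Z_1).$$

Both sides are $-\infty$ if $\dot\varphi$ vanishes on a set of positive measure. This expression is concave in $\varphi$. The transition term is convex and $\mathbb E\varphi^2$ is strictly convex, so the nondecreasing minimizer is unique. The function $-\varphi(-z)$ has the same loss, so $\varphi$ can be taken odd. Finite entropy excludes atoms, so $\varphi$ is strictly increasing. $\square$

*Proof of Theorem 1.* Stationarity gives $H(Y')=H(Y)$. For any encoder with finite loss,

$$L(h)=\sum_{i=1}^m\ell(h_i,0)+2\Big[\sum_{i=1}^mH(Y_i)-H(Y)\Big]\ge m\,\ell_{\min}.\tag{12}$$

The pairs $\pm(Z_j,Z'_j)$ with $j\le d$ all have the same law, and the $Z_j$ are independent. So every encoder listed in (ii) attains the bound.

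Conversely, equality in (12) forces the $Y_i$ to be independent and each $h_i$ to minimize $\ell$. By (11) and Lemma 3, $h_i^\sharp=\varphi$ and equality holds in Lemma 2. This proves (i). Under (A3), Lemma 2 gives $Y_i=\varphi(\pm Z_{\pi(i)})$, and independence makes $\pi$ injective. This proves (ii).

For the last assertion, it remains to show that some injective generator attains the minimum. Choose an uncountable Borel null set $C\subset\mathbb R^d$. The set $\mathbb R^d\setminus\varphi(\mathbb R^d\setminus C)$ is Borel and uncountable, hence Borel isomorphic to $C$. Redefining the coordinatewise map $\varphi$ on $C$ by this isomorphism gives a Borel bijection $h$. Then $g=g^*\circ h^{-1}$ attains the minimum. $\square$

### A.3 Proof of Sharpness

We prove Proposition 1.

**(a)** The bound (12) and its attainment do not use (A2). If $R_i=R_j$ almost surely, rotations of the $(i,j)$-plane preserve the law of $(Z,Z')$. Take a minimizer with a coordinate $\varphi(Z_i)$ and compose it with the rotation by $45^\circ$.

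**(b)** Take $D=d$ and $m=1$. There are three cases.

*The case $\alpha=2$.* Mehler's formula gives $\mathbb E|Y'-Y|^2\ge2(1-\mathbb ER_1)\operatorname{Var}Y$, with equality for linear functions of $Z$. These also maximize entropy for a given variance. So for a suitable $a>0$, the code $a\,v\cdot Z$ is optimal for every unit vector $v$.

*The case $\alpha>2$.* Let the $R_j\in\{0,1\}$ be independent with $P(R_j=0)=p$, and let $B$ count the zeros. A function $Y$ of one factor with finite loss and variance $b^2$ satisfies $\mathbb E|Y'-Y|^\alpha\ge p(2b^2)^{\alpha/2}$.

The code $b\sum_jZ_j/\sqrt d$ has no larger second moment and no smaller entropy. Its transition moment is $c_\alpha(2b^2)^{\alpha/2}\mathbb E(B/d)^{\alpha/2}$. Choose $p$ with $c_\alpha p^{\alpha/2}<p$, and then $d$ large. This code is then strictly better than $Y$.

*The case $\alpha<1$.* Let $d=2$, and let $R_1,R_2$ be independent and uniform on $\{1-s^2,1-2s^2\}$, with $0<s<1/2$. Since $Z_j$ is independent of $R$,

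$$I(Z_j;Z'_j)\le I(Z_j;Z'_j\mid R)\le\log(1/s).$$

If $Y$ is a function of one factor with finite loss, data processing gives

$$\log(1/s)\ge H(Y')-H(Y'-Y)\ge H(Y)-\tfrac1\alpha\log\big(C\,\mathbb E|Y'-Y|^\alpha\big).$$

Take $\lambda=(K/s)^\alpha$ for a positive integer $K$. Then

$$L\ge cK^\alpha e^{\alpha H(Y)}-2H(Y)\ge2\log K-C,$$

with constants depending only on $\alpha$.

Now consider the code $(\lfloor K\Phi(Z_2)\rfloor+\Phi(Z_1))/K$, which is uniform on $[0,1]$. Given $R$, the midpoint of $Z_2$ and $Z_2'$ has bounded density and is independent of their difference. So the integer part changes with probability at most $CKs$. When it does not change, the code moves by at most $|Z_1'-Z_1|/K$. The loss is therefore at most $C+CK^{1+\alpha}s^{1-\alpha}$. For $K$ large and then $s$ small, this beats every function of one factor. $\square$

### A.4 Optima of the Slow Variational Autoencoder

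We prove Theorem 2. The best decoder is the conditional law of $X$ given $Y$. It is the same for both frames, and gives

$$\mathbb E\log r(X|Y)=I(X;Y)=H(Y)-H(Y|X).$$

Up to constants, the two expected divergences in (4) are

$$\tfrac12\mathbb E|Y|^2-H(Y|X)\quad\text{and}\quad\lambda\mathbb E\|Y'-Y\|_\alpha^\alpha-H(Y|X).$$

Up to a constant, the negative objective is thus

$$\tfrac12\mathbb E|Y|^2+\beta\lambda\mathbb E\|Y'-Y\|_\alpha^\alpha-2H(Y)-(\beta-1)H(Y|X).$$

For $\beta=1$ this is (3). For our Gaussian posteriors it equals, again up to a constant,

$$\sum_i\ell(\mu_i\circ g^*,\tau_i)+2\Big[\sum_iH(Y_i)-H(Y)\Big].$$

Applying the minimizer from Lemma 3 to $m$ different slow factors attains the lower bound $m\ell_{\min}$. So at every optimum the $Y_i$ are independent and each latent minimizes $\ell$. By (11) and Lemma 2, each $\mu_i\circ g^*$ is a monotone, possibly constant, function of one slow factor. Two nonconstant monotone functions of the same factor have nonzero covariance, which independence excludes.

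Among constant $f$, the loss (10) is minimized at $f=0$ and $\tau=\tau_0$. For $f=bz_1$,

$$\ell(f,\tau_0)=\tfrac12b^2+\beta\lambda c_\alpha\mathbb E\big(2\tau_0^2+2b^2(1-R_1)\big)^{\alpha/2}-\log(b^2+\tau_0^2)+\text{const}.$$

By the equation for $\tau_0$, the derivative with respect to $b^2$ at zero is

$$\frac{\tau_0^2-2+(\beta+1-\tau_0^2)\,\mathbb E(1-R_1)}{2\tau_0^2}.$$

Under (5) this is negative, so no constant minimizes $\ell$. $\square$

### A.5 The Non-Stationary Model

*Proof of Theorem 3(a).* The map $h=g^{-1}\circ g^*$ is defined almost everywhere, is injective, and preserves $\gamma$. Comparing the densities of the two pair laws with respect to $\gamma\otimes\gamma$ gives, almost everywhere,

$$\lambda\|h(z')-h(z)\|_\alpha^\alpha-\tfrac12|h(z')|^2=\lambda^*\|z'-z\|_{\alpha^*}^{\alpha^*}-\tfrac12|z'|^2+c .$$

Exchanging $z$ and $z'$ shows that $|h(z)|^2-|z|^2$ is constant. It has mean zero, so it vanishes.

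Under $\gamma\otimes\gamma$, both $h(z')-h(z)$ and $z'-z$ have law $\mathcal N(0,2I)$. Taking essential infima gives $c=0$. The probabilities that the two penalties are below $t$ have orders $t^{d/\alpha}$ and $t^{d/\alpha^*}$ as $t\to0$, so $\alpha=\alpha^*$. Taking means gives $\lambda=\lambda^*$. Hence, almost everywhere,

$$|h(z)|^2=|z|^2,\qquad\|h(z')-h(z)\|_\alpha^\alpha=\|z'-z\|_\alpha^\alpha.\tag{13}$$

Let $k$ have at least two nonzero entries. Multiply the second identity by $\mathrm{He}_k(z)\mathrm{He}_k(z')$ and integrate against $\gamma\otimes\gamma$. The right side gives zero. By (6) with $\tau=0$, the left side gives

$$-\sum_j\int\big|\mathbb E[e^{i\omega h_j(Z)}\mathrm{He}_k(Z)]\big|^2w(\omega)\,d\omega .$$

Lemma 1 yields $h_j(z)=f_j(z_{\pi(j)})$. By the first identity in (13), every coordinate is used, so $\pi$ is a permutation.

Each identity in (13) now says that a sum of independent centered variables vanishes, so each summand vanishes. Thus $f_j(x)^2=x^2$ and $|f_j(x)-f_j(x')|=|x-x'|$. It follows that $f_j(x)f_j(x')=xx'$ almost everywhere, and so $f_j=\pm\mathrm{id}$. $\square$

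*Proof of Theorem 3(b).* Suppose that such a map is a minimizer. Its loss is finite. By symmetry we may assume that $\pi$ is the identity and that the $\varphi_i$ are increasing.

For $u\in C_c^\infty(\mathbb R)$ and bounded Borel $v$, replace the first coordinate $y_1$ of the code by $y_1+t\,u(y_1)v(y_2)$. For small $|t|$ this is a bijection of the code space. It adds $\mathbb E\log(1+t\,\dot u(Y_1)v(Y_2))$ to $H(Y)$, and likewise for $Y'$. The difference $Y_1'-Y_1$ is almost surely nonzero and has the sign of $\xi_1$. Differentiating $L$ at $t=0$ and using independence of the factors gives

$$A(u)\,\mathbb Ev(Y_2)+B(u)\,\mathbb Ev(Y_2')=0,$$

where

$$A(u)=\mathbb E[Y_1u(Y_1)-\dot u(Y_1)],\qquad B(u)=\mathbb E[\lambda\operatorname{sgn}(\xi_1)u(Y_1')-\dot u(Y_1')].$$

Here we used $\mathbb E[\operatorname{sgn}(\xi_1)u(Y_1)]=0$.

Since $Y_2$ and $Y_2'$ have different laws, varying $v$ gives $A(u)=B(u)=0$ for all $u$. By Stein's characterization, $A=0$ means that $Y_1$ is standard normal, so $\varphi_1=\mathrm{id}$. Let $p$ be the density of $s\xi_1$. Then $B=0$ reads

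$$\gamma*(\dot p+\lambda\operatorname{sgn}\cdot\,p)=0 .$$

The Fourier transform of $\gamma$ has no zeros, so $\dot p=-\lambda\operatorname{sgn}\cdot\,p$. This means $(\alpha^*,\lambda^*)=(1,\lambda)$, a contradiction. $\square$

For part (c), define the norm $\|v\|_\xi=(\mathbb E|v\cdot\xi|^\alpha/\mathbb E|\xi_1|^\alpha)^{1/\alpha}$. Write $\xi_j=\sqrt{V_j}N_j$ with independent, identically distributed, nonconstant $V_j$. For a unit vector $v$, concavity gives

$$\mathbb E|v\cdot\xi|^\alpha=c_\alpha\mathbb E\Big(\sum_jv_j^2V_j\Big)^{\alpha/2}\ge c_\alpha\mathbb EV_1^{\alpha/2}=\mathbb E|\xi_1|^\alpha .$$

So $\|v\|_\xi\ge|v|$. By strict concavity, equality holds only on the coordinate axes. For $f$ of locally bounded variation, let $T(f)=\int\gamma\,d\|\nabla f\|_\xi$ be its Gaussian-weighted total variation in this norm.

**Lemma 4.** *Let $s_n\to0$, let $f_n$ be bounded in $L^2(\gamma)$, and suppose that*

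$$Q_n(f_n)=\frac{\mathbb E|f_n(Z+s_n\xi)-f_n(Z)|^\alpha}{s_n^\alpha\,\mathbb E|\xi_1|^\alpha}$$

*is bounded. Then a subsequence converges in $L^1_{\rm loc}$ to a function $f$ of locally bounded variation, and along it $T(f)^\alpha\le\liminf Q_n(f_n)$.*

*Proof.* The densities of $Z$ and $\xi$ are bounded below on compact sets. For each ball $B$ we therefore have

$$\int_{|u|\le1}\|f_n(\cdot+s_nu)-f_n\|_{L^1(B)}\,du\le C_Bs_n .$$

For $|v|\le\frac12$, write $v=u+(v-u)$, average over $|u|\le\frac12$, and use this bound on a larger ball. This gives $\|f_n(\cdot+s_nv)-f_n\|_{L^1(B)}\le C_Bs_n$. Chaining such translations gives

$$\|f_n(\cdot+v)-f_n\|_{L^1(B)}\le C_B(|v|+s_n),\qquad|v|\le1 .$$

The Kolmogorov–Riesz theorem yields a convergent subsequence. Its limit satisfies the bound $C_B|v|$, so it has locally bounded variation.

Let a superscript $r$ denote convolution with a smooth probability density supported in the ball of radius $r$. For $|z|<M$ and $|u|\le r$ we have $\gamma(z)\le e^{Mr+r^2/2}\gamma(z-u)$. By Jensen's inequality, the part of $Q_n(f_n^r)$ coming from $|Z|<M$ is at most $e^{Mr+r^2/2}Q_n(f_n)$. Since $f_n^r\to f^r$ in $C^1_{\rm loc}$, Jensen's inequality and Fatou's lemma give

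$$\Big(\int_{|z|<M}\|\nabla f^r\|_\xi\,d\gamma\Big)^\alpha\le\int_{|z|<M}\|\nabla f^r\|_\xi^\alpha\,d\gamma\le e^{Mr+r^2/2}\liminf Q_n(f_n).$$

Let $r\to0$, using lower semicontinuity of total variation, and then let $M\to\infty$. $\square$

*Proof of Theorem 3(c).* Put $J_\kappa(a)=a^2/2+\kappa a^\alpha-\log(2\pi ea^2)$ and $j(\kappa)=\min_{a>0}J_\kappa(a)$. The unique minimizer solves $a^2+\alpha\kappa a^\alpha=2$. Since $H(Z')\ge H(Z)$, the hypothesis gives

$$L_n(h_n)\le d\,j(\kappa_n)+o(\kappa_n).$$

We first compare the entropies of $Y=h_n(Z)$ and $Y'=h_n(Z')$. We have $\mathbb E|Y'|\le\mathbb E|Y|+d+\mathbb E\|Y'-Y\|_\alpha^\alpha$ and $\inf\lambda_n>0$, and entropy grows at most logarithmically in the first moment. The bound on the loss therefore shows that $\mathbb E|Y|^2$, $\mathbb E|Y'|$ and $|H(Y)|$ are bounded.

By Jensen's inequality, the density of $Z'$ is at least $(1-\delta)\gamma$, where $\delta=s_n^2\mathbb E|\xi|^2/2$. For large $n$, the law of $Y'$ is thus a mixture of the law of $Y$, with weight $1-\delta$, and a law with first moment $O(1/\delta)$. The entropy of a mixture is at most the average entropy plus the entropy of the weights. Hence

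$$H(Y')\le H(Y)+O(\delta\log(1/\delta)).$$

The error is $o(\kappa_n)$, because $\kappa_n\ge cs_n^\alpha$ and $\alpha<2$. We obtain

$$\tfrac12\mathbb E|Y|^2-2H(Y)+\kappa_n\sum_iQ_n(h_{n,i})\le d\,j(\kappa_n)+o(\kappa_n).\tag{14}$$

The first two terms sum to at least $d\,j(0)$, and $j(\kappa)\le j(0)+2^{\alpha/2}\kappa$. Therefore

$$\limsup_n\sum_iQ_n(h_{n,i})\le2^{\alpha/2}d.\tag{15}$$

By Lemma 4, every subsequence has a further subsequence with $\kappa_n\to\kappa$, $a_n\to a>0$, and $h_n\to h$ in $L^1_{\rm loc}$ and almost everywhere. By upper semicontinuity, $H(h(Z))$ is finite. Let $p_i$ and $F_i$ be the density and distribution function of $U_i=h_i(Z)$, and put $b_i=e^{H(U_i)}/\sqrt{2\pi e}$. Then $\mathbb EU_i^2\ge b_i^2$. The coarea formula, Gaussian isoperimetry and Jensen's inequality give

$$T(h_i)\ge\int\gamma\,d|\nabla h_i|\ge\int\mathcal I(F_i(t))\,dt\ge\mathbb E\frac{\mathcal I(F_i(U_i))}{p_i(U_i)}\ge b_i.\tag{16}$$

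The last step uses that $F_i(U_i)$ is uniform, so that $\mathbb E\log\mathcal I(F_i(U_i))=-\frac12\log(2\pi e)$. Passing to the limit in (14),

$$d\,j(\kappa)\ge\sum_i\Big[\tfrac12\mathbb EU_i^2+\kappa T(h_i)^\alpha\Big]-2H(h(Z))\ge\sum_iJ_\kappa(b_i)\ge d\,j(\kappa).$$

Equality holds throughout. Thus $b_i=a$ and $h(Z)\sim\mathcal N(0,a^2I)$. Equality also forces $\mathbb E|h_n(Z)|^2\to\mathbb E|h(Z)|^2$, so $h_n\to h$ in $L^2(\gamma)$.

If $\kappa>0$, equality gives $T(h_i)=a$. If $\kappa=0$, then $a=\sqrt2$, and the same conclusion follows from (15), (16) and Lemma 4. So equality holds in (16), and almost all superlevel sets of $h_i$ are half-spaces. They are nested, so they share a unit inner normal $v_i$. As $U_i\sim\mathcal N(0,a^2)$, we get $h_i(z)=a\,v_i\cdot z$.

Finally, $T(h_i)=a$ means $\|v_i\|_\xi=|v_i|$, so $v_i$ lies on a coordinate axis. By independence, these axes are distinct. Hence $h=a\sigma$ for a signed permutation $\sigma$. Since the initial subsequence was arbitrary, the claim follows. $\square$
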